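# Over-the-Air Estimation Without a Score Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax estimation over a Gaussian multiple-access channel (MAC) when the parameter is an edge of the support, so that Fisher information bounds do not apply. For the endpoint of an exponential or uniform distribution, $n$ pooled samples give risk of order $n^{-2}$. We show that over a channel of total sum capacity $C=o(n)$ the minimax risk has order $1/(nC)$. We find its exact constant, which an uncoded scheme attains. We also determine the rate when the density behaves like $x^{\alpha-1}$ at distance $x$ from its edge, for each $0<\alpha\le2$. The rate changes form at $\alpha=1$: below it, a bounded number of channel uses already beats the risk $1/n$ by a power of $n$. The lower bounds hold for arbitrary encoders and rest on an entropy identity for additive channels.

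**Index Terms:** over-the-air estimation, non-regular models, minimax lower bounds

## I. Introduction

Many quantities that a network is asked to learn are extremes, such as the shortest possible delay of a link or the largest load a device can see. With pooled data these can be easier to estimate than averages. The largest of $n$ uniform samples locates the endpoint with squared error of order $n^{-2}$. This information sits in the few samples nearest the edge. A wireless channel adds what all senders transmit, and no sender knows whether its sample is one of those few.

Lee, Barnes and Özgür [1] formulated minimax estimation over $s$ uses of a Gaussian MAC. They showed that uncoded transmission recovers the centralized rate for Gaussian and Bernoulli means with one channel use per parameter. They also proved a lower bound of order $d^2/(ns\log n)$ for $d$ parameters at fixed signal-to-noise ratio, assuming a sub-Gaussian score function. We ask what happens when the support moves with the parameter and that assumption fails. How much of the faster centralized rate survives the channel? We make three contributions.

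First, we give analog schemes for edge parameters. For bounded densities, the senders use the channel to add exponentials of their samples in floating point. For unbounded densities, they transmit a fractal curve.

Second, we prove a lower bound that requires only a one-sided condition on the model and allows infinite Fisher information. For $d$ exponential endpoints in $[-B,B]$, it shows that the minimax risk over all schemes is

$$
(1+o(1))\,\frac{2Bd^2}{ns\ln(1+nP/\sigma_{\mathrm n}^2)}
$$

as long as this is much larger than $n^{-2}$. An expression of the form found in [1], logarithm included, is therefore the exact answer for a model outside its hypotheses. Recovering the centralized rate for even one endpoint takes order $n/\ln n$ channel uses.

Third, we prove matching bounds for the other edge exponents. Table I summarizes them.

### A. Related works

The closest work is [1], whose converse uses the Fisher information inequality of [2]. Uncoded transmission in Gaussian sensor networks is studied in [3], [4]. Type-based [5] and constant-modulus [6] schemes give risk of order $1/n$. Related formulations address privacy [7], optimization [8] and continuous encoders for computation [9]. We know of no earlier determination of the minimax rate of a non-regular model over this channel.

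The centralized theory of such models is classical [10], [11]. Zhang *et al.* [12] showed that an interactive digital protocol estimates a uniform location at the centralized rate with polylogarithmically many bits. The model of [1] has no interaction.

Several of our tools have precedents. Approximating a maximum by a power sum is standard in over-the-air computation [13]. Our fractal encoder adapts Assouad's snowflake embedding [14], and spreads interference across channel uses as CountSketch does [15]. Bounding the sensitivity of a function by its variance times an entropy increment comes from the study of random walks [16]. The final integration by parts is that of the van Trees inequality [17].

### B. Structure of paper

Section II states the problem. Section III presents the schemes, Section IV compares them with digital transmission, and Section V presents the lower bounds. Sections VI and VII contain the proofs, and Section VIII lists what remains open.

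## II. Problem Statement

We use the model of [1]. Sender $i\in\{1,\dots,n\}$ holds an independent sample $U_i\sim p_\theta$ in an alphabet $\mathcal U$, where $\theta\in\Theta=[-B,B]^d$. A *scheme* consists of measurable encoders $f_i:\mathcal U\to\mathbb R^s$, which may differ between senders, and an estimator $\hat\theta(Y)$, where

$$
Y=\sum_{i=1}^n f_i(U_i)+Z,\qquad Z\sim\mathcal N(0,\sigma_{\mathrm n}^2I_s).
$$

The encoders must satisfy $\mathbb E_\theta\|f_i(U_i)\|^2\le sP$ for all $i$ and $\theta$. The minimax risk $R^*$ is the infimum of $\sup_\theta\mathbb E_\theta\|\hat\theta-\theta\|^2$ over all schemes. We write

$$
\gamma=\frac{nP}{\sigma_{\mathrm n}^2},\qquad C=\frac s2\ln(1+\gamma),
$$

so that $C$ is the sum capacity of the $s$ channel uses, in nats.

Our main example is the **gamma location model**. Here $U_{ij}=\theta_j-W_{ij}$, and the $W_{ij}$ are independent with density

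$$
p(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha),\qquad x>0.
$$

For $\alpha=1$ this is the exponential endpoint model. It is also the uniform model, since $e^{U_{ij}}$ is uniform on $[0,e^{\theta_j}]$. The family is regular for $\alpha>2$, so we take $0<\alpha\le2$.

For $\alpha<2$ and $\Delta\le1$, splitting the integral at $x=\Delta$ gives

$$
\int_{\mathbb R}\Big(\sqrt{p(x+\Delta)}-\sqrt{p(x)}\Big)^2dx\lesssim\Delta^\alpha+\Delta^2\int_\Delta^\infty(1+x^{-2})p(x)\,dx\lesssim\Delta^\alpha. \tag{1}
$$

By Le Cam's two-point method, the risk is at least of order $n^{-2/\alpha}$ even with pooled samples. The sample maximum attains this order.

In results on the gamma model, $\alpha,B,d$ and a constant $c_0\in(0,1)$ are fixed and $n\to\infty$. The number $s$ is a positive multiple of $d$. Both $s$ and $P$ may vary with $n$, subject to

$$
c_0\le P/\sigma_{\mathrm n}^2\le n^{1/c_0}.
$$

Thus $C\asymp s\ln n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the fixed quantities.

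## III. Results for Analog Achievability

We give each coordinate $s/d$ channel uses, so it suffices to describe schemes for $d=1$.

For large $\lambda$, the sum $\sum_ie^{\lambda U_i}$ is dominated by samples near the edge. Its value ranges over a factor of about $e^{2B\lambda}$, which may be too wide for one channel use. We divide that range among the channel uses. With $b_t=-B+2Bt/s$, the *ramp encoder* is

$$
[f(u)]_t=\sqrt{2\lambda P}\,e^{\lambda(u-b_t)}\,\mathbf 1\{u\le b_t\},\qquad t=1,\dots,s. \tag{2}
$$

The receiver reads the last channel use that is well above the noise and takes a logarithm.

**Theorem 1.** *In the gamma location model, schemes built from ramp encoders give the following bounds.*

*(a) If $\alpha=1$ and $C=o(n)$, then $R^*\le(1+o(1))\dfrac{Bd^2}{nC}$.*

*(b) If $1\le\alpha<2$, then $R^*\lesssim\dfrac1{nC^{2-\alpha}}+n^{-2/\alpha}$.*

*(c) If $\alpha=2$, $s/\ln\ln n\to\infty$ and $C\le\sqrt n$, then $R^*\le(1+o(1))\dfrac d{n\ln C}$.*

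When $\alpha<1$, the density has a spike at the edge. A rapidly oscillating encoder detects the spike while the contributions of other samples largely cancel.

**Theorem 2.** *For each $\alpha\in(0,1)$ there is an integer $s_0(\alpha)$ such that, for $s_0d\le s\le n^{1-c_0}$,*

$$
R^*\lesssim\frac1{(ns)^{1/\alpha}\ln n}.
$$

Both theorems are proved in Section VI.

## IV. Comparison to Digital Lower Bounds

Call a scheme *digital* if the receiver obtains discrete messages $f_i(U_i)$ without error, and their entropies sum to at most $C$ under every $\theta$. This permits variable-length codes and unequal rates. Such a scheme is worth at most order $C$ samples.

**Proposition 1.** *For $0<\alpha<2$, every digital scheme has worst-case risk $\gtrsim C^{-2/\alpha}$.*

*Proof.* Vary one coordinate of $\theta$, holding the others fixed and suppressing them in the notation. Let $A_i$ be the set on which $f_i$ differs from its most likely value under $p_B$. Then $p_B(A_i)$ is at most the entropy of message $i$, so $\sum_ip_B(A_i)\le C$.

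For $\theta\in[-B,0]$ and $\Delta\le\min(1,B/2)$, put $k_\theta=(\sqrt{p_{\theta+\Delta}}-\sqrt{p_\theta})^2$. We have

$$
\int_{-B}^0k_\theta(u)\,d\theta\lesssim\Delta^\alpha p_B(u).
$$

On $[-B-1,B/2]$ this follows from (1). To the left of that interval $k_\theta\lesssim\Delta^2p_B$, and to the right $k_\theta=0$.

The ratios $p_\theta/p_B$, $\theta\in[-B,B/2]$, are uniformly integrable. Hence there is $c>0$ such that $p_B(A)\le c$ implies $p_\theta(A)\le\frac12$ for all these $\theta$. At most $C/c$ senders have $p_B(A_i)>c$, and by (1) each contributes $O(\Delta^\alpha)$ to the squared Hellinger distance between the messages under $\theta$ and $\theta+\Delta$. Every other sender contributes at most $2\int_{A_i}k_\theta$, because $|\sqrt{1-a}-\sqrt{1-b}|\le|\sqrt a-\sqrt b|$ for $a,b\le\frac12$.

The total is thus $O(C\Delta^\alpha)$ for some $\theta$. Apply the two-point method with $\Delta$ a small multiple of $C^{-1/\alpha}$. ∎

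**Table I. Comparison of results**, in the ranges of Theorems 1 and 2. Entries marked $\sim$ include the constant; the others give the order. For $\alpha=2$, the pooled entry comes from the asymptotic variance in [11].

| Edge exponent | Pooled samples | Minimax over the air | Digital lower bound |
|---|---|---|---|
| $0<\alpha<1$ | $n^{-2/\alpha}$ | $(ns)^{-1/\alpha}/\ln n$ | $C^{-2/\alpha}$ |
| $\alpha=1$ | $n^{-2}$ | $\sim Bd^2/(nC)$ | $C^{-2}$ |
| $1<\alpha<2$ | $n^{-2/\alpha}$ | $1/(nC^{2-\alpha})+n^{-2/\alpha}$ | $C^{-2/\alpha}$ |
| $\alpha=2$ | $\sim2d/(n\ln n)$ | $\sim d/(n\ln C)$ | not treated |

For $\alpha=1$, the over-the-air rate is the geometric mean of the pooled rate and the digital bound.

## V. Results for Analog Lower Bounds

We now show that no scheme improves on Theorems 1 and 2. This includes schemes that use lattice codes or assign different roles to different senders.

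### A. Preliminaries

**Definition 1.** Probability measures $(e_\vartheta)$, indexed by an interval, form a *refresh family* with rate $\kappa>0$ and source $(q_\vartheta)$ if $q$ is a Markov kernel and

$$
e_b-e_a=\kappa\int_a^b(q_\vartheta-e_\vartheta)\,d\vartheta\qquad\text{for all }a<b. \tag{3}
$$

As $\vartheta$ grows, a sample is replaced at rate $\kappa$ by a draw from $q_\vartheta$. For a smooth family, (3) says only that the score is at least $-\kappa$. In general $q_\vartheta$ may be singular with respect to $e_\vartheta$.

For example, let $E$ be standard exponential and independent of a random variable $W'$. For a smooth test function $\varphi$, integration by parts gives

$$
\mathbb E\varphi'(x-E/\kappa)=\kappa\big(\varphi(x)-\mathbb E\varphi(x-E/\kappa)\big).
$$

Hence (3) holds for

$$
e_\vartheta=\operatorname{Law}(\vartheta-W'-E/\kappa),\qquad q_\vartheta=\operatorname{Law}(\vartheta-W'). \tag{4}
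$$

### B. Main lower bound on worst-case risk

**Theorem 3.** *Let $p_\theta=\prod_{j=1}^de_{\theta_j}$, where $(e_\vartheta)$ is a refresh family on $[-B,B]$ with rate $\kappa$. Suppose that, measurably in $\vartheta$,*

$$
\kappa q_\vartheta=S_\vartheta e_\vartheta+\nu_\vartheta,\qquad\int S_\vartheta^2\,de_\vartheta\le J,
$$

*where $S_\vartheta\ge0$ and $\nu_\vartheta$ is a nonnegative measure of mass at most $\eta$. Put*

$$
\mathcal I=n\Big(\sqrt J+\sqrt{\eta C/(Bd)}\Big)^2.
$$

*For every $\delta>0$ there is $K=K(\delta,B,d,\kappa)$ such that*

$$
R^*\ge(1-\delta)\,d/\mathcal I\qquad\text{whenever }\min\{n,\gamma,\mathcal I/C^2\}\ge K.
$$

The part of the model with a square-integrable score contributes its ordinary Fisher information. The remainder contributes its mass times the capacity. One may always take $J=0$ and $\eta=\kappa$.

### C. Bounds for specific models

**Corollary 1.** *Under the conditions of Theorem 1, its bounds are tight. Parts (a) and (c) are asymptotic equalities, and part (b) holds with $\asymp$.*

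For $\alpha<1$ the gamma family is not a refresh family, because the spike leaves its old position as $\theta$ moves. It does contain a refresh family as a mixture component, and this is enough.

**Theorem 4.** *If $0<\alpha<1$ and $s\le n^{1-c_0}$, then $R^*\gtrsim(ns)^{-1/\alpha}/\ln n$.*

These results are proved in Section VII.

### D. General multiple-access channels

The bound in [1, Theorem 4] depends on the channel only through its sum capacity. Theorem 3 has no such extension. Consider a channel that outputs the maximum of inputs in $\{0,\dots,n\}$. Its sum capacity is at most $\ln(n+1)$. For $\alpha=d=1$, one use of it with uniformly quantized samples gives risk $O(n^{-2})$. The obstruction in Theorem 3 therefore depends on the channel being additive.

## VI. Proofs of Analog Achievability

Throughout this section $d=1$ and $W_i=\theta-U_i$. The general case follows by replacing $(s,C)$ with $(s/d,C/d)$ and multiplying the risk by $d$. Final estimates are projected onto $[-B,B]$, which cannot increase the error.

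### A. Bounded densities

Let $1\le\alpha\le2$. Then $p\le1$, since $p$ is a convolution with the exponential density. Hence (2) satisfies the power constraint. Fix $0<\delta\le1/100$ and put

$$
A=\sqrt{2\lambda P},\qquad N=n(1+\lambda)^{-\alpha},\qquad\Xi_\lambda=\frac1N\sum_ie^{-\lambda W_i}.
$$

The gamma Laplace transform gives $\mathbb E\,\Xi_\lambda=1$ and

$$
\operatorname{cov}(\Xi_\lambda,\Xi_\mu)=\frac1n\left[\Big(1+\frac{\lambda\mu}{1+\lambda+\mu}\Big)^\alpha-1\right]. \tag{5}
$$

The receiver finds the largest $t$ with $Y_t\ge y_0:=\sigma_{\mathrm n}\sqrt N\,n^\delta$. It sets

$$
\hat\theta_\lambda=b_t+\lambda^{-1}\ln\frac{Y_t}{AN},
$$

clipped to $[-n,n]$. If no such $t$ exists, it sets $\hat\theta_\lambda=0$.

**Lemma 1.** *Suppose that $s\le n$, $\lambda\ge1$, $N\ge120/\delta$ and*

$$
2B\lambda/s\le\tfrac12\ln(\gamma\lambda^{1-\alpha})-4\delta\ln n. \tag{6}
$$

*Then for large $n$, uniformly in $\theta$,*

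$$
\lambda(\hat\theta_\lambda-\theta)=\Xi_\lambda-1+\rho,\qquad\|\rho\|_{L^2}\lesssim N^{-1}+N^{-1/2}n^{-\delta/2}.
$$

*Proof.* Write $\Xi=\Xi_\lambda$. The summands $e^{-\lambda W_i}$ lie in $[0,1]$, so

$$
\mathbb P(\Xi<\tfrac12)\le e^{-N/8},\qquad\mathbb E(\Xi-1)^4\le4N^{-2}.
$$

Also $\mathbb P(\min_iW_i>x)\le e^{-nx^\alpha/6}$ for $x\le1$. With the gamma tail, this gives $\|\min_iW_i\|_{L^4}\lesssim n^{-1/\alpha}\le1/\lambda$.

The quantity $|\ln\Xi-(\Xi-1)|$ is at most $2(\Xi-1)^2$ when $\Xi\ge\frac12$. Otherwise it is at most $\ln N+\lambda\min_iW_i$. By Cauchy–Schwarz,

$$
\|\ln\Xi-(\Xi-1)\|_{L^2}\lesssim N^{-1}. \tag{7}
$$

Next, $\mathbb P(\Xi<n^{-2\delta})\le n^{-20}$. If $N\ge n^\delta$, this follows from the bound $e^{-N/8}$. If $N<n^\delta$, then $x=\delta\ln n/\lambda\le1$, and a single $W_i\le x$ ensures $\Xi\ge n^{-2\delta}$. There is no such sample with probability at most $n^{-N\delta/6}\le n^{-20}$.

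Hence the event

$$
\Omega=\{\Xi\ge n^{-2\delta},\ \max_t|Z_t|\le\sigma_{\mathrm n}\ln n\}
$$

has probability at least $1-2n^{-20}$. Since $|\rho|\le3n^2$ always, its complement is negligible.

For every $t$ with $b_t\ge\theta$, no sample is cut off in (2), and

$$
Y_t=ANe^{\lambda(\theta-b_t)}\,\Xi+Z_t. \tag{8}
$$

The first such $t$ has $b_t-\theta\le2B/s$. We also have $A^2N/\sigma_{\mathrm n}^2\ge\gamma\lambda^{1-\alpha}/2$. On $\Omega$, condition (6) therefore makes the signal in (8) at least $\sigma_{\mathrm n}\sqrt{N/2}\,n^{2\delta}\ge2y_0$ for this $t$.

The receiver thus selects this index or a later one, and (8) holds at the selected index. There $|Z_t|/Y_t\le N^{-1/2}n^{-\delta}\ln n$. On $\Omega$ the clipping is inactive and

$$
\lambda(\hat\theta_\lambda-\theta)=\ln\Xi+O(N^{-1/2}n^{-\delta/2}).
$$

Combine this with (7). ∎

*Proof of Theorem 1.* (a) Take equality in (6). For large $n$,

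$$
(1-9\delta)\frac C{2B}\le\lambda\le\frac C{2B},
$$

so $N\to\infty$. By Lemma 1 and (5), the risk is at most $(1+o(1))/(n(1+2\lambda))$. Let $\delta\to0$.

For the other two parts take $\delta=1/100$. When $1\le\lambda\le n^{1/\alpha}$ we have $\lambda^{\alpha-1}\le\sqrt n$, so the right side of (6) is at least $\frac15\ln n$ for large $n$.

(b) We may assume $s\le n$ by leaving channel uses idle. Take $\lambda=c\min(C,n^{1/\alpha})$ with $c$ small. Lemma 1 applies and gives risk $\lesssim1/(\lambda^2N)\asymp\lambda^{\alpha-2}/n$.

(c) Fix a small $h>0$. Let $M=\lfloor(1-h)h^{-1}\ln C\rfloor$, which is $o(s)$, and let $\lambda_k=e^{hk}$ for $1\le k\le M$. Run the scheme for each $\lambda_k$ on $\lfloor s/M\rfloor$ channel uses, and average the $M$ estimates.

Since $\lambda_k\le C^{1-h}=o(C/M)$ and $C\le\sqrt n$, Lemma 1 applies to each estimate. Each remainder $\rho/\lambda_k$ has norm $O(n^{-(1+h)/2}+n^{-(1+\delta)/2})$, which is negligible. By (5), the average of the leading terms has variance

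$$
\frac1{nM^2}\sum_{k,l}\left[\frac{\lambda_k\lambda_l}{(1+\lambda_k+\lambda_l)^2}+\frac2{1+\lambda_k+\lambda_l}\right].
$$

The second terms sum to $O_h(1)$. The first terms sum to at most

$$
M\sum_{k\in\mathbb Z}\frac1{4\cosh^2(hk/2)}\le M\Big(\frac1h+\frac14\Big).
$$

The risk is therefore at most $(1+O(h)+o(1))/(n\ln C)$. Let $h\to0$. ∎

### B. Unbounded densities

*Proof of Theorem 2.* Let $L=L(\alpha)$ be a large integer, chosen below, and let $s_0=2L+1$. Put

$$
M=\Big\lfloor\frac{s-1}{2L}\Big\rfloor,\qquad\mu=\frac{\ln n}{8B},\qquad\Delta=(nM\mu^\alpha)^{-1/(2\alpha)}.
$$

For large $n$ we have $\mu\ge1$, $\mu\Delta\le1$ and $M\mu^\alpha\le n$. It suffices to achieve risk $O(\Delta^2)$.

*The scheme.* For $0\le k<M$ and integers $j\ge0$ with $2^j\le1/(\mu\Delta)$, let

$$
\omega_{jk}=2^{-j}(1+k/M)/\Delta,\qquad a_j=2^{-3\alpha j/4}.
$$

Let $\psi(u)\in\mathbb R^{2LM+1}$ consist of $e^{\mu u}$ and the real and imaginary parts of

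$$
\psi_{kl}(u)=\sum_{j\equiv l\ (\mathrm{mod}\ L)}a_je^{(\mu+\mathrm i\omega_{jk})u},\qquad0\le k<M,\quad0\le l<L.
$$

Each sender transmits $A\psi(U_i)$, where $A=\sqrt P\,e^{-\mu B}/\sum_{j\ge0}a_j$. Since $U_i\le B$, the power constraint holds. The vector $\bar Y=Y/(nA)$ has mean $m(\theta)=\mathbb E_\theta\psi(U)$. The receiver outputs the point $\theta'\in\Delta\mathbb Z\cap[-B,B]$ whose $m(\theta')$ is nearest to $\bar Y$.

Fix the true $\theta$ and set

$$
\varsigma=e^{\mu\theta}(n\mu^\alpha)^{-1/2}=e^{\mu\theta}\sqrt M\,\Delta^\alpha.
$$

*Separation of the means.* We claim that

$$
\begin{aligned}
\|m(\theta+x)-m(\theta)\|&\lesssim\varsigma&&\text{for }|x|\le\Delta,\\
\|m(\theta+x)-m(\theta)\|&\gtrsim\varsigma\,(|x|/\Delta)^{\alpha/4}&&\text{for }\Delta\le|x|\le2B.
\end{aligned} \tag{9}
$$

For $z=\mu+\mathrm i\omega_{jk}$ we have $\mathbb E_\theta e^{zU}=e^{z\theta}(1+z)^{-\alpha}$ and $|1+z|\asymp|z|\asymp2^{-j}/\Delta$. Term $j$ therefore changes the mean of $\psi_{kl}$ by an amount of modulus

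$$
\asymp e^{\mu\theta}\Delta^\alpha\,2^{\alpha j/4}\,|e^{zx}-1|.
$$

For $|x|\le1/\mu$ we have $|e^{zx}-1|\lesssim\min(1,2^{-j}|x|/\Delta)$. The constants in these two estimates do not depend on $L$.

If $|x|\le\Delta$, sum over $j$ and note that the mean of $e^{\mu U}$ changes by $O(e^{\mu\theta}\mu^{1-\alpha}\Delta)=O(\varsigma)$. This gives the first line of (9).

If $\Delta\le|x|\le1/\mu$, choose $j_0$ with $2^{j_0}\le|x|/\Delta<2^{j_0+1}$. Then $\omega_{j_0k}|x|\in[1,4)$, so $|e^{zx}-1|\ge\sin1$ for every $k$. Relative to term $j_0$, the other terms in its residue class total

$$
O\Big(\sum_{r\ge1}\big(2^{-\alpha Lr/4}+2^{-(1-\alpha/4)Lr}\big)\Big).
$$

Choose $L$ to make this at most $\frac12$. Summing squares over $k$ gives the second line of (9).

If $|x|>1/\mu$, the coordinate $e^{\mu u}$ alone gives separation $\gtrsim\varsigma\sqrt{n/\mu^\alpha}$. This suffices because $\Delta^{-\alpha/4}\le n^{1/4}$.

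*Fluctuations.* For a unit vector $v$,

$$
|\langle v,\psi(u)\rangle|\le e^{\mu u}\Big(1+\sum_ja_j|Q_j(u)|\Big),
$$

where $Q_j(u)=\sum_kc_{jk}e^{\mathrm i\omega_{jk}u}$ and $\sum_k|c_{jk}|^2\le1$. The function $|Q_j|^2$ is at most $M$, has period $\Pi_j=2\pi M2^j\Delta$, and has mean at most one over a period.

The weight $w(x)=x^{\alpha-1}e^{-2\mu x}$ is decreasing. Treating the first period separately, we obtain

$$
\int_0^\infty w(x)|Q_j(\theta-x)|^2dx\le M\int_0^{\Pi_j/M}w+\int_0^\infty w\lesssim M(2^j\Delta)^\alpha+\mu^{-\alpha}.
$$

Since $M\Delta^\alpha\le\mu^{-\alpha}$, this is $O(2^{\alpha j}\mu^{-\alpha})$. The series $\sum_ja_j2^{\alpha j/2}$ converges, so $\langle v,\psi(U)\rangle$ has variance $O(n\varsigma^2)$. Its modulus is $O(e^{\mu\theta}\sqrt M)=O(n\varsigma)$.

The channel noise in $\langle v,\bar Y\rangle$ has standard deviation $O(n^{-7/8})=O(\varsigma)$. Bernstein's inequality now gives, for some $c>0$ and all $y\ge0$,

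$$
\mathbb P\big(\langle v,\bar Y-m(\theta)\rangle\ge y\varsigma\big)\lesssim e^{-cy}. \tag{10}
$$

*The risk.* Let $\theta_0$ be a grid point within $\Delta$ of $\theta$. If the receiver outputs $\theta'$, then the unit vector $v$ along $m(\theta')-m(\theta_0)$ satisfies

$$
\langle v,\bar Y-m(\theta)\rangle\ge\tfrac12\|m(\theta')-m(\theta)\|-\tfrac32\|m(\theta_0)-m(\theta)\|.
$$

By (9) and (10), the receiver outputs $\theta'$ with probability $\lesssim\exp(-c'(|\theta'-\theta|/\Delta)^{\alpha/4})$. Multiply by $|\theta'-\theta|^2$ and sum over the grid to get $O(\Delta^2)$. ∎

## VII. Proofs of Analog Lower Bounds

### A. Preliminaries

Fix the encoders. Let the samples be i.i.d. with a law $Q$, and let $T$ be a bounded function on $\mathbb R^s$. Write $\operatorname{osc}T=\sup T-\inf T$. The *influence function* of $T$ is

$$
\Phi(u)=\sum_{i=1}^n\Big(\mathbb E\,T\Big(f_i(u)+\sum_{l\ne i}f_l(U_l)+Z\Big)-\mathbb E\,T(Y)\Big).
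$$

It is defined even for $u$ outside the support of $Q$. By the product rule, if $Q$ moves with velocity $\dot Q$, then $\mathbb E\,T(Y)$ moves with velocity $\int\Phi\,d\dot Q$. The centered conditional expectations of $T(Y)$ given the individual samples are orthogonal. Cauchy–Schwarz and Bessel's inequality thus give

$$
\int\Phi\,dQ=0,\qquad\int\Phi^2\,dQ\le n\operatorname{var}T(Y). \tag{11}
$$

We also use the transportation form of Bernstein's inequality [18, Chs. 2 and 4]. For probability densities $g,g'$ and bounded $T$,

$$
\Big|\int T\,(g'-g)\Big|\le\sqrt{2\operatorname{var}_g(T)\,\mathrm{KL}(g'\|g)}+\tfrac13\operatorname{osc}(T)\,\mathrm{KL}(g'\|g). \tag{12}
$$

Inequality (11) says nothing about $\Phi$ at a single point such as the edge. The next proposition supplies that control. The idea is that an output which is sensitive to newly arriving samples must gain entropy as the parameter grows, and its total entropy is limited.

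**Proposition 2.** *Let $(e_\vartheta)_{\vartheta\in[a,b]}$ be a refresh family on $\mathcal U$ with rate $\kappa$ and source $(q_\vartheta)$. Let $\beta\in(0,1]$ satisfy $\beta\int\|f_i\|^2de_\vartheta\le sP$ for all $i,\vartheta$. Let $m$ be a positive integer with $m2^m\le\beta n$, and put $C_m=C+\frac{sm}2\ln2$. There are functions $D_\vartheta\ge0$ on $\mathcal U$ with*

$$
\frac1{b-a}\int_a^b\!\!\int D_\vartheta\,dq_\vartheta\,d\vartheta\le\frac{C_m}\beta\Big(\frac1{\kappa(b-a)}+\frac2m\Big), \tag{13}
$$

*such that for every $\vartheta$, every law $Q\ge\beta e_\vartheta$, every bounded $T$ and every $u$,*

$$
\Big|\Phi(u)-\int\Phi\,de_\vartheta\Big|\le\sqrt{2(1+\tfrac1m)\,nV D_\vartheta(u)}+2^m\operatorname{osc}(T)\,D_\vartheta(u). \tag{14}
$$

*Here $V=\operatorname{var}T(Y)$ if $\beta=1$, and $V=(\operatorname{osc}T)^2$ otherwise.*

We first establish the entropy identity. For a set $A$ of senders with samples i.i.d. from $e_\vartheta$, put

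$$
Y_A=\sum_{i\in A}f_i(U_i)+Z',\qquad Z'\sim\mathcal N(0,2^{-m}\sigma_{\mathrm n}^2I_s).
$$

Let $g_\vartheta$ be the density of $Y_A$, and let $g_{\vartheta,i,u}$ be its density when $U_i$ is fixed at $u$. With $h$ denoting differential entropy, define

$$
H_\vartheta(A)=h(Y_A)-h(Z'),\qquad K^A_{\vartheta,i}(u)=\mathrm{KL}(g_{\vartheta,i,u}\|g_\vartheta).
$$

**Lemma 2.** *Under the hypotheses of Proposition 2,*

$$
H_b(A)-H_a(A)=\kappa\int_a^b\sum_{i\in A}\Big(\int K^A_{\vartheta,i}\,dq_\vartheta-I_\vartheta(U_i;Y_A)\Big)d\vartheta.
$$

*Proof.* By (3) and the product rule, $g_\vartheta(y)$ is absolutely continuous in $\vartheta$, with derivative

$$
\dot g_\vartheta=\kappa\sum_{i\in A}\Big(\int g_{\vartheta,i,u}\,q_\vartheta(du)-g_\vartheta\Big).
$$

Jensen's inequality and the power bound give $|\ln g_\vartheta(y)|\le c(1+\|y\|^2)$ for some $c$ independent of $\vartheta$. Equation (3) also gives $\iint\|f_i\|^2dq_\vartheta\,d\vartheta<\infty$. Fubini's theorem therefore applies, and

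$$
H_b(A)-H_a(A)=-\iint\dot g_\vartheta\ln g_\vartheta\,dy\,d\vartheta.
$$

Because the channel is additive, $g_{\vartheta,i,u}$ is a translate of the density of $Y_{A\setminus\{i\}}$ for every $u$. Consequently

$$
-\int g_{\vartheta,i,u}\ln g_\vartheta=K^A_{\vartheta,i}(u)+h(Y_{A\setminus\{i\}}).
$$

Finally, $h(Y_A)-h(Y_{A\setminus\{i\}})=I_\vartheta(U_i;Y_A)$. ∎

The mutual information terms in Lemma 2 can sum to order $C$, which would spoil the constant. We make them small by averaging over groupings of the senders.

*Proof of Proposition 2.* Let $\mathcal M$ contain each sender independently with probability $\beta$. For $0\le j\le m$, let $\mathcal A_j$ be the list of the $2^j$ intersections of $\mathcal M$ with the residue classes modulo $2^j$. Each residue class has at most $n_j=(1+\frac1m)n2^{-j}$ members. Define

$$
D^{(j)}_\vartheta(u)=\frac1{\beta2^j}\,\mathbb E\sum_{A\in\mathcal A_j}\sum_{i\in A}K^A_{\vartheta,i}(u),\qquad D_\vartheta=\frac1m\sum_{j=0}^{m-1}D_\vartheta^{(j)}.
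$$

*Proof of (13).* Let $F_j(\vartheta)=2^{-j}\,\mathbb E\sum_{A\in\mathcal A_j}H_\vartheta(A)$. The Gaussian maximum entropy bound and Jensen's inequality give

$$
0\le F_j(\vartheta)\le\tfrac s2\ln(1+2^m\gamma)\le C_m.
$$

Each $A\in\mathcal A_j$ splits into two sets $A',A''\in\mathcal A_{j+1}$. By independence of the samples,

$$
\sum_{i\in A}I_\vartheta(U_i;Y_A)\le I_\vartheta(U_{A'};Y_A)+I_\vartheta(U_{A''};Y_A)=2H_\vartheta(A)-H_\vartheta(A')-H_\vartheta(A'').
$$

Lemma 2 then gives

$$
\beta\int_a^b\!\!\int D^{(j)}_\vartheta dq_\vartheta\,d\vartheta\le\frac{C_m}\kappa+2\int_a^b\big(F_j-F_{j+1}\big)\,d\vartheta.
$$

Average over $j<m$. The last term telescopes, proving (13).

*Proof of (14).* Fix $j<m$. Generate the samples by drawing from $e_\vartheta$ for senders in $\mathcal M$, and from $(Q-\beta e_\vartheta)/(1-\beta)$ for any others. Split $Z$ into $2^j$ independent copies of $Z'$ and an independent remainder. Given $\mathcal M$, the output is then the sum of independent variables $Y_A$, $A\in\mathcal A_j$, and one further independent term.

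Let $T_A(y)=\mathbb E[T(Y)\mid\mathcal M,Y_A=y]$ and $V_A=\operatorname{var}(T_A(Y_A)\mid\mathcal M)$. Orthogonality gives $\sum_AV_A\le\operatorname{var}(T(Y)\mid\mathcal M)$. We claim that

$$
\mathbb E\sum_A|A|\,V_A\le\beta n_jV. \tag{15}
$$

This is immediate if $\beta=1$. Otherwise use $\sum_AV_A\le(\operatorname{osc}T)^2/4$ together with

$$
\mathbb E\max_A|A|\le\ln\mathbb E\sum_Ae^{|A|}\le j\ln2+(e-1)\beta n_j\le3\beta n_j.
$$

Conditioning on $i\in\mathcal M$ leaves the other samples i.i.d. with law $Q$. Hence

$$
\Phi(u)-\int\Phi\,de_\vartheta=\frac1\beta\,\mathbb E\sum_{A\in\mathcal A_j}\sum_{i\in A}\int T_A\,(g_{\vartheta,i,u}-g_\vartheta),
$$

where the densities are those of $Y_A$. Apply (12) to each integral, then Cauchy–Schwarz and (15). The modulus of the right side is at most

$$
\frac1\beta\sqrt{2\beta n_jV}\,\sqrt{\beta2^jD^{(j)}_\vartheta(u)}+2^j\operatorname{osc}(T)\,D^{(j)}_\vartheta(u).
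$$

Averaging over $j<m$ and using concavity of the square root proves (14). ∎

### B. Proof of main lower bound

*Proof of Theorem 3.* Consider a scheme with worst-case risk $R$. We may assume $R\le d/\mathcal I$. Fix a small $\zeta>0$ and a large integer $m$, and put $r=(C^2\mathcal I)^{-1/4}$.

Let $T_{j,\theta}(y)$ be $\hat\theta_j(y)-\theta_j$ clipped to $[-r,r]$. Let $V_{j,\theta}$ and $\Phi_{j,\theta}$ be its variance and influence function under $p_\theta$, so that $\sum_jV_{j,\theta}\le R$. Let $q_{j,\theta}$ be $p_\theta$ with its $j$th factor replaced by $q_{\theta_j}$.

For each $y$, both $T_{j,\theta}(y)$ and the output density are absolutely continuous in $\theta_j$. The product rule and Fubini's theorem give, for almost every $\theta_j$,

$$
\frac\partial{\partial\theta_j}\mathbb E_\theta T_{j,\theta}=\kappa\int\Phi_{j,\theta}\,dq_{j,\theta}-\mathbb P_\theta(|\hat\theta_j-\theta_j|<r).
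$$

Average over $\theta=\vartheta\mathbf 1+z$, where $\vartheta$ is uniform on $[-B,B-\zeta]$ and $z$ is uniform on $[0,\zeta]^d$. Denote this average by $\langle\cdot\rangle$. Integrating first in $z_j$ shows that the left side has average at most $2r/\zeta$ in modulus. Sum over $j$ and apply Markov's inequality to get

$$
d-\frac R{r^2}-\frac{2dr}\zeta\le\Big\langle\sum_j\kappa\int\Phi_{j,\theta}\,dq_{j,\theta}\Big\rangle. \tag{16}
$$

For fixed $z$, the laws $p_{\vartheta\mathbf 1+z}$ form a refresh family with rate $d\kappa$ and source $\frac1d\sum_jq_{j,\theta}$. Apply Proposition 2 with $\beta=1$, and set $E_{j,\theta}=\kappa\int D_\vartheta\,dq_{j,\theta}$. By (13), the average of $\sum_jE_{j,\theta}$ over $\vartheta$ is at most

$$
\bar E=C_m\Big(\frac1{2B-\zeta}+\frac{2d\kappa}m\Big).
$$

Split $\kappa q_{j,\theta}$ as in the hypothesis. Use (11) on the first part. Use (14) on the second part, which is dominated by $\kappa q_{j,\theta}$ and has mass at most $\eta$. By Cauchy–Schwarz,

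$$
\kappa\int\Phi_{j,\theta}\,dq_{j,\theta}\le\sqrt{nJV_{j,\theta}}+\sqrt{2(1+\tfrac1m)\,n\eta V_{j,\theta}E_{j,\theta}}+2^{m+1}rE_{j,\theta}.
$$

Substitute this into (16) and apply Cauchy–Schwarz again:

$$
d-\frac R{r^2}-\frac{2dr}\zeta-2^{m+1}r\bar E\le\sqrt{ndJR}+\sqrt{2(1+\tfrac1m)\,n\eta R\bar E}. \tag{17}
$$

Given $\delta'>0$, choose $\zeta$ small, then $m$ large, then $K$ large, so that $m2^m\le n$ and

$$
2(1+\tfrac1m)\bar E\le(1+\delta')\,C/B.
$$

This is possible because $C_m/C=1+m\ln2/\ln(1+\gamma)$. The right side of (17) is then at most $\sqrt{(1+\delta')\,dR\,\mathcal I}$.

On the left, $R/r^2\le dK^{-1/2}$ and $r\le rC\le K^{-1/4}$. After increasing $K$, the left side is at least $(1-\delta')d$. Taking $\delta'$ small proves the theorem. ∎

### C. Specific problem instances

*Proof of Corollary 1.* For $\alpha\ge1$, the gamma family has the form (4) with $\kappa=1$ and $W'$ gamma of shape $\alpha-1$. When $\alpha=1$ this means $W'=0$.

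For $\alpha=1$, take $J=0$ and $\eta=1$. Then $\mathcal I=nC/(Bd)$, and Theorem 3 gives (a).

For $\alpha>1$, we have $dq_\vartheta/de_\vartheta=(\alpha-1)/x$ at distance $x$ from the edge. Let $\nu_\vartheta$ be the part of $q_\vartheta$ with $x<1/C$. We may take

$$
\eta=\frac{C^{1-\alpha}}{\Gamma(\alpha)},\qquad J=\frac{(\alpha-1)^2}{\Gamma(\alpha)}\int_{1/C}^\infty x^{\alpha-3}e^{-x}\,dx.
$$

For $\alpha=2$ this gives $\mathcal I\sim n\ln C$. Also $\mathcal I/C^2\to\infty$ when $C\le\sqrt n$, which proves (c).

For $1\le\alpha<2$ we have $\mathcal I\asymp nC^{2-\alpha}$. Theorem 3 proves (b) when $n/C^\alpha$ exceeds a large constant. Otherwise $1/(nC^{2-\alpha})\lesssim n^{-2/\alpha}$, and (b) follows from the pooled lower bound in Section II. ∎

*Proof of Theorem 4.* Vary one coordinate of $\theta$. The other coordinates are held fixed, and every measure below is implicitly multiplied by their law. Put

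$$
\mu=\ln n,\qquad\tilde s=s\mu^\alpha,\qquad\Delta=c_1(n\tilde s)^{-1/(2\alpha)},\qquad m=\Big\lfloor\frac{c_0}4\log_2n\Big\rfloor,
$$

where $c_1\le1$ is a small constant. Implicit constants below do not depend on $c_1$.

*A refresh component.* Define the probability density

$$
q(x)=|p(x)-p(x-\Delta)|/\tau.
$$

Since $p$ is decreasing on $(0,\infty)$, the normalizer is $\tau=2\int_0^\Delta p\asymp\Delta^\alpha$. Form the refresh family (4) with rate $\mu$ and $W'\sim q$. Its source is $q_\theta=|p_\theta-p_{\theta-\Delta}|/\tau$.

We claim that $\beta_0e_\theta\le p_\theta$ for some $\beta_0\asymp\mu^{-\alpha}$. Let $k(x)=\mu e^{-\mu x}$ for $x>0$. For $x\ge1/\mu\ge2\Delta$, the mean value theorem gives

$$
q(x)\lesssim\Delta^{1-\alpha}\mu\,p(x)\le\mu^\alpha p(x).
$$

Splitting $q$ at $1/\mu$, we obtain $q*k\lesssim k+\mu^\alpha(p*k)$. For $\mu\ge2$ we have $k\lesssim\mu^\alpha p$, because $y^{1-\alpha}e^{-y/2}$ is bounded. Splitting the convolution at $x/2$ gives

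$$
(p*k)(x)\lesssim p(x)\big(1+\mu xe^{-\mu x/4}\big)\lesssim p(x).
$$

Thus $q*k\lesssim\mu^\alpha p$, which is the claim.

*Testing neighboring parameters.* Consider a scheme with worst-case risk $R$. For $\theta\in[0,B]$ and $w\in[0,1]$, let

$$
T_\theta=\mathbf 1\{\hat\theta>\theta-\Delta/2\},\qquad Q_{\theta,w}=(1-w)p_{\theta-\Delta}+wp_\theta.
$$

Let $\Phi_{\theta,w}$ be the influence function of $T_\theta$ under $Q_{\theta,w}$. Apply Markov's inequality, differentiate in $w$, and use that $p_\theta-p_{\theta-\Delta}$ has total mass zero. This gives

$$
1-\frac{8R}{\Delta^2}\le\mathbb E_\theta T_\theta-\mathbb E_{\theta-\Delta}T_\theta\le\tau\int_0^1\!\!\int\Big|\Phi_{\theta,w}-\int\Phi_{\theta,w}\,de_\theta\Big|\,dq_\theta\,dw. \tag{18}
$$

The integrand is at most $n$, so the range $w<n^{-1/2}$ contributes at most $\tau\sqrt n$.

For $w\ge n^{-1/2}$, Proposition 2 applies with $\beta=w\beta_0$. Indeed, both $p_\theta$ and $Q_{\theta,w}$ dominate $\beta e_\theta$, and $m2^m\le\beta n$ for large $n$. Since $C_m\lesssim s\ln n$ and $m\asymp\mu=\ln n$, the right side of (13) is $O(\tilde s/w)$. Average (18) over $\theta\in[0,B]$ and use (14) with $V=1$:

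$$
1-\frac{8R}{\Delta^2}\lesssim\tau\sqrt n+\tau\int_{n^{-1/2}}^1\Big(\sqrt{\frac{n\tilde s}w}+\frac{2^m\tilde s}w\Big)dw\lesssim\tau\sqrt{n\tilde s}\lesssim c_1^\alpha.
$$

The middle step uses $2^m\sqrt{\tilde s}\,\ln n\le\sqrt n$, which holds for large $n$ because $s\le n^{1-c_0}$. For small $c_1$ we conclude that $R\ge\Delta^2/16\asymp(ns)^{-1/\alpha}/\ln n$. ∎

## VIII. Conclusions

A Gaussian MAC delivers a mean at the centralized rate with one channel use. An edge is more expensive. It requires order $n^{1/\alpha}/\ln n$ channel uses when $1\le\alpha<2$, and at least $n^{1-o(1)}$ when $\alpha<1$. In the ranges of Theorems 1 and 2, uncoded schemes with a common encoder attain the minimax rate, and for $\alpha=1,2$ they attain the minimax constant.

We have not determined the constants for other exponents. The exact rate also remains open for $\alpha<1$ when $s<s_0d$ or $s=n^{1-o(1)}$, and for $\alpha=2$ when $s=O(\ln\ln n)$. Our results keep $d$ fixed. Letting it grow would be a first step toward estimating the whole boundary of a support over the air.
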